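# How Slow Is the Scaled Newton Iteration for the Matrix Sign Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters that accelerate Newton's method for the polar decomposition have standard counterparts for the matrix sign function. Their worst-case effect on the convergence of the eigenvalues is analysed, in exact arithmetic and over matrices of all orders. Let $\delta$ be the distance from the spectrum to the imaginary axis, relative to the spectral radius. After one normalisation the unscaled iteration needs at most $\log_2(1/\delta)+O(1)$ steps.

Spectral scaling is shown to need $\Theta(\delta^{-2/3})$ steps in the worst case, as does 2-norm scaling on normal matrices. This rate is attained by a real normal tridiagonal Toeplitz matrix. Frobenius norm scaling can need a constant multiple of $\delta^{-2/9}$ steps. For determinantal scaling the worst case is $\Theta\big((\log(1/\delta)/\log\log(1/\delta))^2\big)$.

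**Key words.** matrix sign function, polar decomposition, Newton's method, scaling, worst-case complexity

**AMS subject classifications.** 65F60, 65F35, 65Y20

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ have no eigenvalue on the imaginary axis. The classical method for computing $\operatorname{sign}(A)$ is the Newton iteration of Roberts [10], usually applied with scaling parameters $\gamma_k>0$:

$$S_0=A,\qquad S_{k+1}=\tfrac12\big(\gamma_kS_k+\gamma_k^{-1}S_k^{-1}\big).\tag{1.1}$$

The common choices [8, §5.5] are *spectral*, *norm* and *determinantal* scaling, given respectively by

$$\gamma_k=\left(\frac{\rho(S_k^{-1})}{\rho(S_k)}\right)^{1/2},\qquad \gamma_k=\left(\frac{\|S_k^{-1}\|}{\|S_k\|}\right)^{1/2},\qquad \gamma_k=|\det S_k|^{-1/n},$$

where $\rho$ is the spectral radius.

For the corresponding polar iteration, Higham [7, §3.3] proved that a step with 2-norm scaling reduces the condition number to at most its square root. He remarked [7, §5] that the analysis can be adapted to (1.1). For Hermitian $A$ the two iterations coincide, and with spectral scaling the same argument covers every $A$ with real spectrum. We ask what becomes of this guarantee when the spectrum is complex. In particular, how much can the acceleration cost?

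Define

$$\delta(A)=\frac{\min_i|\operatorname{Re}\lambda_i(A)|}{\rho(A)},\qquad T(A)=\min\{k:\rho(S_k-\operatorname{sign}(A))\le\tfrac15\}.$$

For normal $A$ the spectral radius in the second definition is the 2-norm of the error. For general $A$ it measures convergence of the eigenvalues and is a lower bound for that norm. Let $T^*(\delta)$ be the supremum of $T(A)$ over matrices of all orders with $\delta(A)\ge\delta$. We write $f\asymp g$ when $f/g$ lies between two positive absolute constants, and $C$ denotes a positive absolute constant whose value may change.

**THEOREM 1.1.** *The following hold for all sufficiently small $\delta$.*

(i) *For spectral scaling, $T^*(\delta)\asymp\delta^{-2/3}$. The same is true for 2-norm scaling if the supremum is restricted to normal matrices.*

(ii) *For Frobenius norm scaling, $T^*(\delta)\ge\delta^{-2/9}/C$, even over diagonal matrices.*

(iii) *For determinantal scaling,*
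$$T^*(\delta)\asymp\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)^2.$$

The unscaled iteration, started at $A/\rho(A)$, needs at most $\lceil\log_2(3/\delta)\rceil$ steps. The parameter that is optimal for the polar decomposition can therefore slow the sign iteration exponentially.

This happens for an ordinary matrix. Let

$$A_n=\operatorname{tridiag}\big(-\tfrac12,\ \tfrac1n,\ \tfrac12\big)\in\mathbb R^{n\times n},\tag{1.2}$$

a multiple of the centred difference matrix for $u+u'$. It needs at most $\lceil\log_2 3n\rceil$ unscaled steps, but $\Theta(n^{2/3})$ steps with spectral or 2-norm scaling.

Spectral scaling goes back to Barraud [4], who proved finite termination for real spectra. Determinantal scaling is discussed by Balzer [2] and Byers [5]. The closest earlier work is that of Kenney and Laub [9]. They showed that optimal scaling of (1.1) requires knowledge of the whole spectrum, and gave test problems on which spectral, 2-norm and determinantal scaling are slow. Thus it was known that scaling can perform badly. To our knowledge, neither an exponential slowdown nor the worst-case order for any of these rules has been established before. Iteration bounds for the scaled polar iteration are given in [6], [7], [9], and for the unscaled sign iteration in [3].

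In §2 we reduce (1.1) to a scalar recurrence. The three parts of Theorem 1.1 are proved in §§3, 4 and 5. In §3.4 we also examine how the cost of spectral scaling depends on $n$.

## 2. Properties of the scaled iteration

**2.1. Elementary properties.** Norm scaling will be applied only to normal matrices. Each rule then depends only on the moduli of the eigenvalues, and 2-norm scaling is the same as spectral scaling.

Each rule satisfies $\gamma(tS)=\gamma(S)/t$ for $t>0$. Hence, if

$$Z_0=A,\qquad c_k=1/\gamma(Z_k),\qquad Z_{k+1}=Z_k+c_k^2Z_k^{-1},$$

then $\gamma_kS_k=Z_k/c_k$ and $S_{k+1}=Z_{k+1}/(2c_k)$. Each eigenvalue $z_0$ of $A$ generates an *orbit*

$$z_{k+1}=z_k+c_k^2/z_k.$$

This map commutes with reflection in the imaginary axis, so we may assume that all orbits lie in the right half-plane.

Let $M_k$ and $m_k$ be the largest and smallest of the $|z_k|$, and put $\delta_k=\delta(Z_k)$. For all our rules $m_k\le c_k\le M_k$. At $k=T(A)$ we have $M_k/m_k\le3/2$, and every lower bound below is proved by keeping this ratio large.

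Writing $z_k=c_ke^{u_k+i\theta_k}$ with $|\theta_k|<\pi/2$, we have

$$\operatorname{Re}z_{k+1}=\Big(1+\frac{c_k^2}{|z_k|^2}\Big)\operatorname{Re}z_k,\qquad \operatorname{Im}z_{k+1}=\Big(1-\frac{c_k^2}{|z_k|^2}\Big)\operatorname{Im}z_k,\tag{2.1}$$

and $|z_{k+1}|^2=4c_k^2(\cosh^2u_k-\sin^2\theta_k)$. Define the *gain* of the orbit at step $k$ by $g_k=\log(\cos\theta_{k+1}/\cos\theta_k)$. Then

$$g_k=-\frac12\log\Big(1-\frac{\sin^2\theta_k}{\cosh^2u_k}\Big)\ge\frac{\sin^2\theta_k}{2\cosh^2u_k},\qquad \sum_k g_k\le\log\frac1{\delta_0},\tag{2.2}$$

$$\log|z_{k+1}|=\log 2c_k+\log\cosh u_k-g_k.\tag{2.3}$$

We also need the following relations, valid for $\xi=v+1/v$ with $|v|\ge1$:

$$|v|^2\le|\xi|^2+2,\qquad |\operatorname{Im}\xi^2|=(1-|v|^{-4})\,|\operatorname{Im}v^2|\le|\operatorname{Im}v^2|.\tag{2.4}$$

Our constructions use one further observation. Suppose that $W_{k+1}=\beta_k(W_k+W_k^{-1})$ with $\beta_k>0$, and that $\gamma(W_k)=1$ for $0\le k\le K$. Then the iteration started at $W_0$ satisfies $\gamma_kS_k=W_k$ for these $k$.

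**2.2. Hyperbolic distance.** The Cayley transform $\zeta=(z-1)/(z+1)$ turns an unscaled step into $\zeta\mapsto\zeta^2$ (see [3], [7], [10]). If $|z|\le1$ and $\operatorname{Re}z\ge\delta$, then $|\zeta|^2\le(1-\delta)/(1+\delta)\le e^{-2\delta}$. Since $|\zeta|\le1/11$ implies $|z-1|\le1/5$, the unscaled bound in §1 follows.

For the scaled iteration we use the distance $d$ defined by $|dz|/\operatorname{Re}z$. It satisfies

$$\cosh d(z_k,c_k)=\frac{\cosh u_k}{\cos\theta_k},\qquad \big|\log|z|-\log|z'|\big|\le d(z,z').\tag{2.5}$$

The map $z\mapsto z+c^2/z$ multiplies hyperbolic length at $z$ by

$$\frac{|z^2-c^2|}{|z|^2+c^2}=\tanh d(z,c).\tag{2.6}$$

Let $\Lambda_k$ consist of the $z_k$ and their conjugates, and let $\Delta_k$ be its hyperbolic diameter.

**LEMMA 2.1.** *We have $\Delta_k\le2\log(2/\delta_k)$ and $\Delta_{k+1}\le\Delta_k\tanh\Delta_k$. If $\Delta_k\le\frac12$ then $T(A)\le k+1$.*

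*Proof.* The first bound follows from $\cosh d(z_k,M_k)\le1/\delta_k$.

The point $|z|$ is the hyperbolic midpoint of $z$ and $\bar z$. Thus $c_k\in[m_k,M_k]$ lies in the convex hull of $\Lambda_k$, and $\Lambda_k$ lies in the ball of radius $\Delta_k$ about $c_k$. Balls are convex, so (2.6) gives the second bound.

Integrating (2.6) also shows that each eigenvalue $s$ of $S_{k+1}$ has $d(s,1)\le\log\cosh\Delta_k$. If $\Delta_k\le\frac12$, then $|s-1|\le e^{1/8}-1<1/5$. □

At $k=T(A)$ we have $\Delta_k\le\log(3/2)$, and $\Delta_{k+1}\le\Delta_k^2$ always. So $O(\log\log(1/\varepsilon))$ further steps replace the tolerance $1/5$ by $\varepsilon$.

## 3. Spectral scaling

In this section $c_k^2=M_km_k$. Put $R_k=M_k/c_k=c_k/m_k\ge1$. The function $x+c_k^2/x$ is at most $M_k+m_k$ on $[m_k,M_k]$, and an eigenvalue of modulus $M_k$ has an image of modulus at least $M_k-m_k$. Therefore

$$|M_{k+1}-M_k|\le m_k=M_kR_k^{-2}.\tag{3.1}$$

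**3.1. Comparison with the imaginary axis.** On the imaginary axis a step acts as $y\mapsto y-c^2/y$, which is Boole's transformation [1]. Its inverse branch

$$h_c(y)=\tfrac12\big(y+\sqrt{y^2+4c^2}\big)$$

is increasing and convex. So is $G_k=h_{c_0}\circ\cdots\circ h_{c_{k-1}}$, where $G_0$ is the identity. Put $Y_k=G_k(0)$, so that $iY_k$ is sent to zero by the first $k$ steps. Since $h_c(0)=c$ and $h_c'(0)=\frac12$,

$$Y_{k+1}=G_k(c_k),\qquad G_{k+1}'(0)=\tfrac12G_k'(c_k).\tag{3.2}$$

**LEMMA 3.1.** *For every $k$, every $y\ge0$ and every orbit:*

(i) $Y_k^2\le2\sum_{j<k}c_j^2$;

(ii) $G_k(y)G_k'(y)\ge y$;

(iii) $\operatorname{Re}z_0\le G_k'(|z_k|)\operatorname{Re}z_k$;

(iv) *if $|z_0|\ge Y_k$, then $|z_k|\,G_k'(0)\le|z_0-iY_k|$.*

*Proof.* Set $y_k=y$ and $y_j=h_{c_j}(y_{j+1})$ for $j<k$. Then $y_j\ge c_j$ and

$$y_{j+1}=y_j\Big(1-\frac{c_j^2}{y_j^2}\Big),\qquad G_k(y)=y_0,\qquad G_k'(y)=\prod_{j<k}\Big(1+\frac{c_j^2}{y_j^2}\Big)^{-1}.$$

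Part (i) follows from $y_j^2\le y_{j+1}^2+2c_j^2$, and (ii) from $1-x\le(1+x)^{-1}$.

Every orbit satisfies $|z_{j+1}|\ge|z_j|-c_j^2/|z_j|$. Taking $y=|z_k|$, we obtain $|z_j|\le y_j$ by backward induction, and (2.1) gives (iii).

For (iv) take $y=0$. Forward induction gives $|z_j|\ge y_j$, and so

$$|z_{j+1}-iy_{j+1}|=|z_j-iy_j|\,\Big|1-\frac{c_j^2}{iy_jz_j}\Big|\le|z_j-iy_j|\Big(1+\frac{c_j^2}{y_j^2}\Big).$$

Multiplying these inequalities proves (iv). □

If $M_0=1$, part (iii) applied to an orbit with $|z_k|=m_k$ yields

$$m_kG_k'(m_k)\ge\delta_0.\tag{3.3}$$

This inequality is used in both the upper and the lower bound.

**3.2. The upper bound.** We first bound the number of steps with small $R_k$.

**LEMMA 3.2.** *The sequence $\delta_k$ is nondecreasing. If $\delta_0\le1/8$ and $\delta_K\le2\delta_0$, then $\sum_{k<K}R_k^{-2}\le6$.*

*Proof.* For an orbit put $p_k=\operatorname{Re}z_k/M_k$. By (2.1) and (3.1),

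$$\frac{p_{k+1}}{p_k}\ge\frac{1+c_k^2/|z_k|^2}{1+R_k^{-2}}\ge1,$$

which proves the first assertion. Choose an orbit with $p_K=\delta_K$. Then $\delta_0\le p_k\le2\delta_0$ for $k\le K$.

If $|z_k|\le M_k/2$, then by concavity in $R_k^{-2}\in(0,1]$,

$$\log\frac{p_{k+1}}{p_k}\ge\log\frac{1+4R_k^{-2}}{1+R_k^{-2}}\ge R_k^{-2}\log\frac52.$$

These steps contribute less than 1 to the sum.

At every other step $\cos\theta_k\le2p_k\le4\delta_0\le\frac12$. Since $\cosh u_k\le R_k$, (2.2) gives $g_k\ge\frac38R_k^{-2}$. Now $\cos\theta_0\ge\delta_0$, so the total gain before the last of these steps is at most $\log4$. They therefore contribute at most $\frac83\log4+1<5$. □

Keep the assumptions of the lemma and normalise $M_0=1$. By (3.1), $M_k\le e^6$ for $k\le K$. Hence $\sum_{k<K}c_k^2\le6e^{12}$, and $Y_K\le C$ by Lemma 3.1(i). On the other hand, convexity, (3.2) and (3.3) give

$$Y_{k+1}-Y_k\ge G_k(c_k)-G_k(m_k)\ge(c_k-m_k)G_k'(m_k)\ge\delta_0(R_k-1).$$

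Thus

$$\sum_{k<K}R_k^{-2}\le6,\qquad\sum_{k<K}(R_k-1)\le C/\delta_0.$$

The first inequality allows at most $6\delta_0^{-2/3}$ steps with $R_k\le\delta_0^{-1/3}$. The second allows at most $C\delta_0^{-2/3}$ steps with $R_k>\delta_0^{-1/3}\ge2$. So $\delta_k$ doubles within $C\delta_0^{-2/3}$ steps.

Restarting after each doubling and summing a geometric series, we reach $\delta_k>1/8$ within $C\delta_0^{-2/3}$ steps. By Lemma 2.1 a bounded number of further steps suffices. This establishes the upper bound.

**THEOREM 3.3.** *With spectral scaling, $T(A)\le C\,\delta(A)^{-2/3}$ for every $A$ with no eigenvalue on the imaginary axis.*

**3.3. Lightly damped spectra.** An eigenvalue near $\pm ic_k$ is mapped close to zero, which makes $c_{k+1}$ small. A step with small $c_{k+1}$ hardly moves the large eigenvalues. If the spectrum follows the imaginary axis closely, this repeats at every step.

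**THEOREM 3.4.** *Let $\rho(A)=1$ and $\delta=\delta(A)$. Suppose that every point of the segment $[0,i]$ is within $b\delta$ of an eigenvalue of $A$, where $16b\,\delta^{2/3}\le1$. Then, with spectral scaling,*
$$T(A)>\frac{\delta^{-2/3}}{16b}.$$

*Proof.* Put $\varepsilon=4b\delta^{2/3}\le\frac14$. It suffices to show that $m_k\le\varepsilon$ and $M_k\ge\frac34$ for $0\le k\le1/(4\varepsilon)$. For $k=0$ we have $m_0\le b\delta$ and $M_0=1$.

Let $1\le k\le1/(4\varepsilon)$ and assume the claim for smaller indices. Then $\sum_{j<k}m_j\le\frac14$, so $\frac34\le M_j\le\frac54$ for $j\le k$ by (3.1). Lemma 3.1(i) gives

$$Y_k^2\le2\sum_{j<k}M_jm_j\le\tfrac58.$$

Let $D=G_{k-1}'(c_{k-1})$. Convexity and (3.3) give $D\ge\delta/m_{k-1}$, while Lemma 3.1(ii) gives $D\ge c_{k-1}/Y_k$. Multiplying the first inequality by the square of the second,

$$D^3\ge\delta M_{k-1}/Y_k^2\ge\delta.$$

Since $Y_k+b\delta\le1$, some eigenvalue $z_0$ is within $b\delta$ of $i(Y_k+b\delta)$. It satisfies $|z_0|\ge Y_k$ and $|z_0-iY_k|\le2b\delta$. Lemma 3.1(iv) and (3.2) now give $m_k\le4b\delta/D\le\varepsilon$. □

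The normal matrix $A_n$ in (1.2) has eigenvalues $1/n+i\cos(j\pi/(n+1))$, $1\le j\le n$. Its spectral radius is at most 1 and tends to 1. Every point of $[0,i\rho(A_n)]$ is within $2/n$ of an eigenvalue, so Theorem 3.4 applies to $A_n/\rho(A_n)$ with $b=2$ for large $n$. Together with Theorem 3.3 this gives $T(A_n)\asymp n^{2/3}$ and proves Theorem 1.1(i).

For a diagonal matrix, the estimate of $\gamma_k$ from 1- and $\infty$-norms in [7, §3.4] equals the spectral parameter. That estimate is therefore equally slow on the diagonal form of $A_n$.

**3.4. Dependence on the order.** The example just given has $n\asymp1/\delta$. In fact order $\delta^{-2/3}$ is enough to attain the worst case, and it is necessary.

**THEOREM 3.5.** *Let $n\ge2$ and use spectral scaling.*

(i) *Every $A$ of order $n$ with $\delta(A)\ge\delta$ has $T(A)\le Cn\log(2/\delta)/\log n$.*

(ii) *Some diagonal $A$ of order $n$ has $\delta(A)\ge n^{-3/2}/32$ and $T(A)\ge n-1$.*

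*Proof.* (i) Put $L=\log(2/\delta)$, and let $\Gamma_k$ be the sum of the $n$ gains at step $k$. By (2.3) and (3.1), $m_{k+1}\ge2c_ke^{-\Gamma_k}$ and $M_{k+1}\le2c_kR_k$. Hence $2\log R_{k+1}\le\log R_k+\Gamma_k$. Summing, and using (2.2) and $R_0^2\le1/\delta$, we obtain $\sum_k\log R_k\le(n+1)L$. At most $4(n+1)L/\log n$ steps therefore have $R_k>n^{1/4}$.

By Lemma 3.2, the sum of $R_k^{-2}$ over all steps with $\delta_k\le1/8$ is at most $CL$. So at most $C\sqrt n\,L$ of these steps have $R_k\le n^{1/4}$. Lemma 2.1 completes the proof.

(ii) Let $R=2\sqrt n$, $\beta=(1+R^{-2})^{-1}$ and $\phi(w)=\beta(w+1/w)$, so that $\phi(R)=\phi(1/R)=R$. Put $\zeta_0=1/R$, and choose $\zeta_j$ with $\phi(\zeta_j)=\zeta_{j-1}$ and $|\zeta_j|\ge1$. Then $|\zeta_1|=1$ and $|\operatorname{Im}\zeta_1^2|\ge1/(2R)$. By (2.4), for $1\le j\le n$,

$$|\zeta_j|^2\le2j\beta^{-2j}\le2ne^{1/2}<R^2,\qquad|\operatorname{Im}\zeta_j^2|\ge\frac1{2R}.$$

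Thus $\operatorname{Re}\zeta_j\ge1/(4R^2)$, and $A=\operatorname{diag}(R,\zeta_0,\dots,\zeta_{n-2})$ has $\delta(A)\ge1/(4R^3)$.

For $k\le n-2$ the spectrum of the $k$th iterate $\phi^k(A)$ is $\{R,\zeta_0,\dots,\zeta_{n-2-k}\}$. Its extreme moduli are $R$ and $1/R$. Hence $\gamma_kS_k=\phi^k(A)$ and $M_k/m_k=R^2$. □

Repeating an eigenvalue does not affect spectral scaling. For fixed $p$ and $\delta\ge n^{-p}$, the worst case in order $n$ is therefore $\Theta(\min\{n,\delta^{-2/3}\})$, with constants depending only on $p$.

## 4. Frobenius norm scaling

**4.1. Backward orbits.** The remaining lower bounds need orbits that stay near the imaginary axis for a long time and then arrive close to zero at a prescribed step. We construct them backwards.

**LEMMA 4.1.** *Let $Q\ge4$, $0<x\le\frac12$ and $v_0=x+i\sqrt{1-x^2}$. For each $t$ prescribe one of the equations*
$$v+1/v=v_t,\qquad v+1/v=Q/v_t,$$
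*and let $v_{t+1}$ be its root of modulus greater than 1. Then, for $0\le t\le Q$,*

$$1\le|v_t|^2\le2Q^2,\qquad\operatorname{Re}v_t\ge\frac{x}{2e^3\sqrt Q},\qquad\frac{\operatorname{Re}v_t}{|\operatorname{Im}v_t|}\ge\frac{x}{e^3Q}.$$

*Moreover $v_t$ is continuous in $x$, and $\log|v_t|$ is Lipschitz in $x$ with constant $4/3$.*

*Proof.* By induction each $v_t$ is nonreal and lies in the right half-plane, so the roots are well defined. By (2.4), $|v_t|^2\le Q^2+2t\le2Q^2$.

The function

$$F(v)=\frac{|\operatorname{Im}v^2|}{1+|v|^4/Q^2}$$

satisfies $F(Q/v)=F(v)$. If $\xi=v+1/v$, $|v|\ge1$ and $a=|\xi|^2$, then (2.4) gives

$$\frac{F(\xi)}{F(v)}\le\frac{Q^2+(a+2)^2}{Q^2+a^2}\le1+\frac3Q.$$

Since $F(v_0)\ge x$, we have $F(v_t)\ge e^{-3}x$. The denominator of $F(v)$ is at least $|v|/\sqrt Q$ and at least $2|v|^2/Q$. Hence $F(v)\le2\sqrt Q\operatorname{Re}v$ and $F(v)\le Q\operatorname{Re}v/|\operatorname{Im}v|$, which give the two lower bounds.

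Finally, each map $v_t\mapsto v_{t+1}$ is holomorphic from an upper or lower half-plane into such a half-plane. By the Schwarz–Pick lemma it does not increase the metric $|dv|/|\operatorname{Im}v|$. This metric dominates $|dv|/|v|$, and along the arc traced by $v_0$ it equals $|dx|/(1-x^2)\le\frac43|dx|$. □

**4.2. A slow example.** The next result implies Theorem 1.1(ii).

**THEOREM 4.2.** *Let $Q=2^s$, where $s\ge2$ is an integer. There is a diagonal matrix $A$ of order $Q+2$ with $\delta(A)\ge Q^{-9/2}/C$ for which Frobenius norm scaling has $T(A)>Q$.*

*Proof.* Call a time *marked* if it is a positive multiple of $2s$. Put $\beta_k=1/Q$ if $k+1$ is marked, and $\beta_k=1$ otherwise. We seek $Q+2$ orbits of

$$w_{k+1}=\beta_k(w_k+1/w_k)$$

such that $\sum|w_k|^2=\sum|w_k|^{-2}$ for $0\le k\le Q$, where the sums run over the orbits.

Take parameters $\eta_0,\dots,\eta_Q>0$ in the box

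$$96Q^3\le\eta_j^{-2}\le52Q^5.\tag{4.1}$$

Orbit $j$ has the value $\eta_j$ at time $j$, which determines its future. For $j\ge1$, define its past by Lemma 4.1 with $x=\eta_j/(2\beta_{j-1})$. If the time $j-1-t$ is marked, the value then is $1/v_t$, and $v_{t+1}$ comes from the second equation. Otherwise the value is $v_t$, and the first equation is used. One further orbit starts at $10Q^{3/2}$.

Positive real values have images at least $2/Q$. Together with Lemma 4.1, this shows that the sum $B_k$ of $|w_k|^{-2}$ over all orbits other than orbit $k$ satisfies

$$0\le B_k\le2Q^2(Q+1)\le3Q^3.$$

Define

$$\nu_0=\sum|w_0|^2,\qquad\nu_{k+1}=2\beta_k^2\Big(\nu_k+\sum\cos(2\arg w_k)\Big).$$

Then $100Q^3\le\nu_0\le103Q^3$. The product $\pi_k=\prod_{j<k}2\beta_j^2=2^{k\bmod2s}$ lies in $[1,Q^2/2]$, and $\nu_k/\pi_k$ changes by at most $Q+2$ per step. Hence $99Q^3\le\nu_k\le52Q^5$ for $k\le Q$.

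It follows that $(\eta_k)\mapsto\big((\nu_k-B_k)^{-1/2}\big)$ is a continuous map of the box (4.1) into itself. By Brouwer's theorem it has a fixed point, at which $\sum|w_k|^{-2}=\nu_k$ for every $k\le Q$. The identity

$$|w+1/w|^2=|w|^2+|w|^{-2}+2\cos(2\arg w)$$

then gives $\sum|w_k|^2=\nu_k$ by induction.

Let $A=\operatorname{diag}(w_0)$. Then $\gamma_kS_k=\operatorname{diag}(w_k)$ for $k\le Q$. This matrix has the entry $\eta_k<1/10$ and an entry of modulus at least 1, so $T(A)>Q$. Finally, $\rho(A)=10Q^{3/2}$, and all real parts are at least $Q^{-3}/C$ by (4.1) and Lemma 4.1. □

## 5. Determinantal scaling

Let $\mathbb E$ and $\operatorname{Var}$ denote the mean and variance over the $n$ orbits. Determinantal scaling is the rule $\mathbb Eu_k=0$.

**5.1. The upper bound.** A step either reduces the variance of the logarithmic moduli substantially, or finds many eigenvalues with modulus fairly close to $c_k$. We count the two kinds of step separately.

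**THEOREM 5.1.** *Let $\delta(A)\ge\delta$ and $L=\log(2/\delta)\ge2$. With determinantal scaling, $T(A)\le CL^2/\log^2L$.*

*Proof.* By (2.5) and Lemma 2.1, $|u_k|\le2L$. By (2.3), $\log\cosh u_k-u_{k+1}-g_k$ is the same for all orbits. Since $\log\cosh u$ is a 1-Lipschitz function of $|u|$,

$$\operatorname{Var}u_{k+1}-4L\,\mathbb Eg_k\le\operatorname{Var}(u_{k+1}+g_k)\le\operatorname{Var}|u_k|=\operatorname{Var}u_k-(\mathbb E|u_k|)^2.$$

Summing and using (2.2), we find

$$\sum_k(\mathbb E|u_k|)^2\le8L^2.$$

Put $a=\frac14\log L$. At most $512L^2/\log^2L$ steps have $\mathbb E|u_k|>a/2$.

To count the other steps, associate with each orbit the quantities

$$r_k=\max_{z\in\Lambda_k}d(z_k,z),\qquad P_k=r_k-\log\cos\theta_k.$$

Both terms of $P_k$ are nonincreasing, and $0\le P_k\le3L$. Suppose that $\mathbb E|u_k|\le a/2$ and $\Delta_k>\frac12$. Every orbit then has $r_k>\frac14$, and at least half of them have $|u_k|\le a$. Consider one of the latter.

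If $\sin^2\theta_k\ge\frac12$, then $g_k\ge e^{-2a}/4$ by (2.2).

Otherwise $d(z_k,c_k)\le a+1$ by (2.5). A geodesic from $z_k$ of length at least $\frac18$ has an initial piece of that length within distance $a+2$ of $c_k$. By (2.6), its image is shorter by at least

$$\tfrac18\big(1-\tanh(a+2)\big)\ge\tfrac18e^{-2a-4}.$$

A shorter geodesic has an image of length at most $\frac18<r_k-\frac18$. Hence $r_{k+1}\le r_k-\frac18e^{-2a-4}$.

In either case $P_k-P_{k+1}\ge L^{-1/2}/C$. Averaging over the orbits shows that there are at most $CL^{3/2}$ such steps. So $\Delta_k\le\frac12$ after at most $CL^2/\log^2L$ steps, and Lemma 2.1 applies. □

**5.2. Sharpness.** To attain this bound we keep most of the spectrum below its geometric mean in modulus. A small, continually renewed set of very large eigenvalues holds the mean up.

**THEOREM 5.2.** *For all sufficiently large $\ell$ there is a diagonal matrix $A$ with $\delta(A)\ge e^{-3\ell}$ for which determinantal scaling has $T(A)\ge\ell^2/(C\log^2\ell)$.*

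*Proof.* Put

$$Q=\ell^2,\qquad\omega=\log Q,\qquad K=\Big\lfloor\frac{\ell^2}{200\omega^2}\Big\rfloor,\qquad s=\Big\lfloor\frac{\ell}{2\omega}\Big\rfloor,\qquad\phi(w)=\frac{w+1/w}{Q}.$$

We shall find finitely many orbits of $\phi$, with positive weights, whose moduli have weighted geometric mean 1 at each time $0,\dots,K$.

*Step 1: the orbits.* Let $x_0=e^\ell$ and $x_{t+1}=\phi(x_t)$. Then $\log x_t\ge\ell-t\omega$ for all $t$, and

$$\log x_t=\ell-t\omega+O(e^{-\ell/3}),\qquad 0\le t\le s+1.\tag{5.1}$$

The sequence enters the invariant interval $[2/Q,1]$ within $\lceil\ell\rceil$ steps. Thereafter $y_t=x_t^2$, which satisfies $y_ty_{t+1}=(1+y_t)^2/Q^2$, obeys

$$y_{t+2}=\frac{y_t(1+y_{t+1})^2}{(1+y_t)^2}\le\frac{y_t}{1+y_t}+\frac3{Q^2}.$$

By induction, $y_{t+2j}\le1/(j+1)+3j/Q^2$ for $t\ge\lceil\ell\rceil$. Since $\ell=o(K)$ and $K\le Q$,

$$x_t^2=O(1/K),\qquad K\le t\le3K.\tag{5.2}$$

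For $p\in\{0,1,s,s+1\}$ define an orbit $(w^p_t)_{|t|\le2K}$ by

$$w^p_0=1/x_p,\qquad w^p_t=x_{p+t}\quad(t\ge1),\qquad w^p_{-1-t}=1/v_t\quad(t\ge0).$$

Here $v_t$ is given by Lemma 4.1, with $x=Q/(2x_p)$ and the second equation used throughout. For $-K\le j\le2K$, let $V^{p,j}\in\mathbb R^{K+1}$ record the logarithmic moduli of this orbit delayed by $j$ steps:

$$V^{p,j}_k=\log|w^p_{k-j}|,\qquad0\le k\le K.$$

*Step 2: equal weights give a nearly constant sum.* Fix $p$ and omit it from the notation. Set

$$H_k=\sum_jV^j_k=\sum_{t=k-2K}^{k+K}\log|w_t|.$$

The terms with $1\le t\le\ell/(4\omega)$ are each at least $\ell/4-\omega$. The term with $t=0$ is at least $-\ell$, and all others are at least $-2\omega$. Hence

$$H_k\ge(1-o(1))\frac{\ell^2}{16\omega}-\ell-6K\omega>0.$$

Summing the identity $\log|w_t|+\log|w_{t+1}|=\log|1+w_t^2|-\omega$ gives

$$2H_k=\log|w_{k-2K}|+\log|w_{k+K}|-3K\omega+\sum_{t=k-2K}^{k+K-1}\log|1+w_t^2|.$$

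The two end terms are $O(\omega)$. The terms with $-K\le t<K$ occur for every $k$. Those with $t\ge K$ total $O(1)$ by (5.2).

To bound the rest, put $\tau_t=\operatorname{Re}w_t/|\operatorname{Im}w_t|$ for $t\le-1$. For $t\le-2$ we have $|w_t|<1$, so by (2.1)

$$\big|\log|1+w_t^2|\big|\le\log\frac{1+|w_t|^2}{1-|w_t|^2}=\log\frac{\tau_{t+1}}{\tau_t}.$$

By Lemma 4.1, these bounds sum to $\log(\tau_{-1}/\tau_{-2K})\le\omega+O(1)$. Therefore $H_k-H_0=O(\omega)$. Adding over the four values of $p$, we obtain

$$\sum_{p,j}V^{p,j}=H\mathbf1+f,\qquad H>0,\quad\|f\|_\infty=O(\omega),\tag{5.3}$$

where $\mathbf1$ is the vector of ones.

*Step 3: correcting the weights.* For $-1\le j\le K-1$ put

$$D^j=(V^{0,j}-V^{1,j+1})-(V^{s,j}-V^{s+1,j+1}).$$

Its entries with $k\ge j+2$ vanish, because the two orbits in each bracket have merged. Its entries with $k<j$ are $O(Q/x_{s+1})=O(e^{-\ell/3})$, by the Lipschitz assertion of Lemma 4.1. By (5.1), the remaining entries are

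$$D^j_j=\log\frac{x_s}{x_0}=-s\omega+O(e^{-\ell/3}),\qquad D^j_{j+1}=2\log\frac{x_1}{x_{s+1}}=2s\omega+O(e^{-\ell/3}),$$

where the first is absent when $j=-1$.

The matrix with columns $D^{-1},\dots,D^{K-1}$ is thus $s\omega(2I-N)+E$, where $N$ is the upper shift matrix and $\|E\|_\infty=o(1)$. Its inverse has $\infty$-norm $O(1/\ell)$. So $\sum_j\alpha_jD^j=-f$ for some coefficients $\alpha_j=O(\omega/\ell)$.

Each $V^{p,j}$ occurs in at most one of these columns. Adding the last relation to (5.3) therefore expresses $H\mathbf1$ as a combination of the $V^{p,j}$ with positive weights $1+o(1)$. Now adjoin the fixed point $x_*=(Q-1)^{-1/2}$ of $\phi$, with weight $H/|\log x_*|$. The weighted sum of the logarithmic moduli is then zero at every time $0,\dots,K$.

*Step 4: the matrix.* These orbits follow the scaled iteration in which $c_k$ is the weighted geometric mean of the moduli. At each time $k\le K$ one of them has modulus $e^{-\ell}$ and another has modulus 1.

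The first $K$ steps depend continuously on the weights. We may therefore replace the weights by nearby positive rationals and keep $M_k/m_k>3/2$ for $k\le K$. Clearing denominators turns the weights into multiplicities, and gives a diagonal $A$ with $T(A)>K$.

The initial points have modulus at most $e^\ell$. By Lemma 4.1 their real parts are at least $e^{-\ell}Q^{-3/2}/C$. Thus $\delta(A)\ge e^{-3\ell}$ for large $\ell$. □

Theorems 5.1 and 5.2 prove Theorem 1.1(iii).

## 6. Conclusions

The guarantee that scaling provides for the polar decomposition fails for the sign iteration when the spectrum is complex. Spectral scaling has worst-case cost $\Theta(\delta^{-2/3})$. This cost is incurred whenever the spectrum, normalised to have radius 1, passes within $O(\delta)$ of every point of $[0,i]$. Switching scaling off once the error is small does not help, since the delay occurs while the error is large. Frobenius norm scaling also admits a delay polynomial in $1/\delta$. Of the rules considered, only determinantal scaling has a polylogarithmic worst case, and even that exceeds the worst case of the normalised unscaled iteration.

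Lemma 3.2 supplies a simple safeguard. Spectral scaling never decreases $\delta_k$, so one may abandon it after any number $j$ of steps, divide by the spectral radius, and continue unscaled. The total is then at most $j+\lceil\log_2(3/\delta)\rceil$ steps.

We have not determined the sharp exponent for Frobenius norm scaling, or the exact dependence on $n$ for spectral scaling when $1/\delta$ grows faster than every power of $n$. Theorem 5.2 gives no bound on the order of its matrix. We give no upper bound for norm scaling of nonnormal matrices, and we have not analysed rounding errors.
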